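# Posterior Sampling for Stochastic Shortest Path with Unbounded Priors: Optimal Leading-Order Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning in the Stochastic Shortest Path (SSP) model with $S$ states, $A$ actions and $K$ episodes. We propose PSRL-LR, which follows the optimal policy of one exact posterior sample. It resamples when the goal is reached or when the posterior density at the sample has halved. Let $B_*$ be the largest optimal cost-to-go in the true model. Earlier guarantees for posterior sampling need a deterministic bound on $B_*$. We need only a finite $p$-th moment for some $p>1$ and a finite mean hitting time. The Bayesian regret is then at most $C\,\mathbb E[B_*]\sqrt{SAK}$, with $C$ universal, plus a term that grows as $K^{1/(p+1)}\log^2K$. The leading term has no logarithmic factor, and we prove a matching lower bound. For each fixed prior satisfying these conditions, the regret is $o(\sqrt K)$. For symmetric Dirichlet priors and positive costs we obtain a dichotomy: either PSRL-LR has regret $o(\sqrt K)$, or every algorithm has infinite regret.

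## 1 Introduction

In the SSP model an agent pays a cost at every step until it reaches a goal state. When the transition kernel is unknown, the agent learns it over $K$ episodes. Its *regret* is the cost it pays in excess of the optimal policy.

Posterior Sampling (PS) explores by drawing a model from the posterior and acting optimally for that model during an *epoch* [Thompson, 1933; Osband et al., 2013]. Jafarnia-Jahromi et al. [2021] gave the first such algorithm for SSP, called PSRL-SSP. Suppose that all costs are at least $c_{\min}>0$ and that all optimal values are at most $B_{\max}$ on the support of the prior. Their main theorem bounds the Bayesian regret by
$$O\Big(\big(B_{\max}S\sqrt{AK}+S^2A\sqrt{B_{\max}^3/c_{\min}}\big)\log^2(B_{\max}SAK/c_{\min})\Big).$$

The leading term exceeds the minimax lower bound by $\sqrt S$ and two logarithms. It is also governed by the worst model in the support of the prior. This matters in practice: every Dirichlet prior with positive parameters has $B_{\max}=\infty$. For the prior in one of that paper's experiments, even the second moment of the optimal cost-to-go is infinite (Section 5).

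In this paper we remove all three losses. Our algorithm, PSRL-LR, ends epochs by a likelihood ratio test. If the largest optimal value $B_*$ of the true model has a finite $p$-th moment, $p>1$, its Bayesian regret is
$$O\big(\mathbb E[B_*]\sqrt{SAK}\big)+\tilde O\Big(\|B_*\|_p\,S^2A\,\big(1+K/(S^2A)\big)^{1/(p+1)}\Big).$$
The leading coefficient can be sharpened to a variance-dependent one. Zero costs need no perturbation, and hitting times enter only through a logarithm in the second term.

**Related Work.**

**Posterior Sampling.** Bubeck and Liu [2013] removed the logarithm from the Bayesian regret of PS in bandits, using the MOSS index of Audibert and Bubeck [2009]. Our Lemma 6 develops their idea. Xu et al. [2026] obtained regret $\tilde O(B_{\max}\sqrt{SAK}+B_{\max}S^2A)$ in SSP with an *optimistic* PS algorithm, which takes the best of several draws from an inflated posterior and must know $B_{\max}$. Likelihood ratio thresholds were used to discard models by the optimistic agents of Sunehag and Hutter [2012].

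**Online Learning in SSP.** Rosenberg et al. [2020] proved the lower bound $\Omega(B_{\max}\sqrt{SAK})$. Cohen et al. [2021], Tarbouriech et al. [2021] and Chen et al. [2021] matched it in the leading term up to logarithms. Without knowledge of the scale, the bound of Tarbouriech et al. is $\tilde O(B_*\sqrt{SAK}+B_*^3S^3A)$, whose prior average is finite only under a third moment. These guarantees, like that of Xu et al., are frequentist, whereas ours is Bayesian. All of them carry logarithms in the leading term.

**Comparison with Goo and Hong [2026].** The closest analysis is that of Goo and Hong. They prove that exact PS attains the minimax leading order, up to logarithms, in finite-horizon MDPs. We borrow their three-term splitting of the transition error and their variance bound for the difference between the sampled and true values (see Lemma 5). In their setting values are bounded and episodes always end. The new ingredients here are the stopping rule with its change of measure (Lemma 1), the treatment of unbounded values (Lemmas 3 and 4), and a logarithm-free error bound that adapts to the scale of each model (Lemmas 5 and 6).

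## 2 Preliminaries

An SSP model has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A\ge2$, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, and a known cost $c:\mathcal S\times\mathcal A\to[0,1]$. Its kernel $\theta$ assigns to each pair $x=(s,a)$ a distribution $\theta(\cdot|x)$ on $\mathcal S^+=\mathcal S\cup\{g\}$. We write $\theta f(x)$ and $\mathrm{Var}_\theta(f)(x)$ for the mean and variance of $f$ under this distribution. A policy is *proper* if it reaches $g$ almost surely from every state. The true kernel $\theta_*$ is drawn from a known prior $\mu_1$, which may be arbitrarily correlated.

**Assumption 1.** For $\mu_1$-almost every $\theta$, some policy is proper, and every improper policy has infinite expected cost from some state.

By Bertsekas and Tsitsiklis [1991], such a model has an optimal policy $\pi_\theta$ that is stationary, deterministic and proper. We break ties by a fixed rule. Its value function satisfies $V_\theta(g)=0$ and
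$$V_\theta(s)=\min_a\{c(s,a)+\theta V_\theta(s,a)\},\tag{1}$$
with the minimum attained at $\pi_\theta(s)$. Define
$$B_\theta=\max_sV_\theta(s),\qquad v_\theta=V_\theta(s_{\rm init}),\qquad \sigma_\theta^2(x)=\mathrm{Var}_\theta(V_\theta)(x).$$
Let $d_\theta(x)$ be the expected number of visits to $x$ in one episode of $\pi_\theta$ in $\theta$. By (1), the cost of that episode has variance $\mathbb V_\theta=\sum_xd_\theta(x)\sigma_\theta^2(x)$. Let $\tau_\theta$ be the expected time for $\pi_\theta$ to reach $g$, maximized over starting states. A subscript $*$ stands for $\theta_*$, so $B_*$ is a random variable.

**Assumption 2.** $\bar T:=\mathbb E[\tau_*]<\infty$.

If $c\ge c_{\min}>0$, then $\bar T\le\mathbb E[B_*]/c_{\min}$.

At time $t$ the agent plays $x_t=(s_t,a_t)$ and observes $s_t'\sim\theta_*(\cdot|x_t)$. It continues from $s_t'$, or starts a new episode at $s_{\rm init}$ if $s_t'=g$. With $T_K$ the total length of $K$ episodes, the Bayesian regret is
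$$R_K=\mathbb E\Big[\,\mathbb E\Big[\sum_{t\le T_K}c(x_t)\,\Big|\,\theta_*\Big]-Kv_*\Big].$$
We set $R_K=\infty$ if $\mathbb P(T_K=\infty)>0$. Throughout, $C$ is a universal constant and $C_p$ depends only on its subscript. Both may change from line to line.

## 3 A Posterior Sampling Algorithm with Likelihood Ratio Epochs

Let $\mu_t$ be the posterior at time $t$ and $\bar\theta_t=\int\theta\,\mu_t(d\theta)$ its mean. Bayes' rule reads
$$\mu_{t+1}(d\theta)=\frac{\theta(s_t'|x_t)}{\bar\theta_t(s_t'|x_t)}\,\mu_t(d\theta).\tag{2}$$
PSRL-LR keeps the product $\Lambda$ of these ratios, evaluated at its current sample. Thus $\Lambda$ is the factor by which the posterior density at the sample has changed since it was drawn. An epoch ends when the goal is reached or $\Lambda<1/2$.

**Algorithm 1 (PSRL-LR).** Input: $\mu_1$. Set $t\gets1$ and $\ell\gets0$. For each episode, set $s_t\gets s_{\rm init}$ and $\Lambda\gets0$, and repeat while $s_t\ne g$:

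1. If $\Lambda<1/2$, set $\ell\gets\ell+1$, $t_\ell\gets t$ and $\Lambda\gets1$, and draw $\theta_\ell\sim\mu_t$.
2. Play $a_t=\pi_{\theta_\ell}(s_t)$ and observe $s_t'$.
3. Set $\Lambda\gets\Lambda\,\theta_\ell(s_t'|x_t)/\bar\theta_t(s_t'|x_t)$ and update the posterior by (2).
4. Set $s_{t+1}\gets s_t'$ and $t\gets t+1$.

**Remark 1.** The algorithm uses neither $K$ nor any bound on values or hitting times. For Dirichlet priors $\bar\theta_t$ is a ratio of counts, so updating $\Lambda$ takes constant time.

**Main Results.** Put $L=\log(KSA\bar T)$ and
$$\bar\sigma=\min\Big\{\mathbb E\sqrt{B_*v_*},\ \sqrt{\mathbb E\,\mathbb V_*}\Big\}\le\mathbb E[B_*].$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\|B_*\|_p<\infty$ for some $p\in(1,\infty]$. For every $K\ge1$, PSRL-LR satisfies*
$$R_K\le C\,\bar\sigma\sqrt{SAK}+C_p\|B_*\|_p\,S^2A\Big(1+\frac K{S^2A}\Big)^{1/(p+1)}L^2.$$

Under the hypotheses of Theorem 1 of Jafarnia-Jahromi et al. [2021], we may take $p=\infty$ and obtain
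$$R_K=O\Big(\mathbb E[B_*]\sqrt{SAK}+B_{\max}S^2A\log^2(B_{\max}SAK/c_{\min})\Big).$$
This improves both terms of their bound. The absence of logarithms in the leading term also leads to a faster rate when the prior is held fixed.

**Theorem 2.** *For every fixed prior as in Theorem 1, PSRL-LR has $R_K=o(\sqrt K)$ as $K\to\infty$.*

Uniformly over priors, the term $\mathbb E[B_*]\sqrt{SAK}$ cannot be improved, even when the law of $B_*$ is prescribed.

**Theorem 3.** *Let $\nu$ be a distribution on $[2,\infty)$ with finite mean, and let $K\ge32SA$. There are a cost function and a prior, depending on $K$ and satisfying Assumption 1, with $B_*\sim\nu$ and $\bar T=\mathbb E[B_*]+1$, for which every algorithm has $R_K\ge\mathbb E[B_*]\sqrt{SAK}/200$.*

## 4 Theoretical Analysis

This section sets out the steps leading to Theorem 1. Complete proofs are in the Appendix.

Given $\theta_*$, attach to each pair $x$ an independent *stack* of i.i.d. draws from $\theta_*(\cdot|x)$. The $n$-th visit to $x$ reads the $n$-th entry. Let $h_t$ consist of $s_t$ and the transitions before time $t$.

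Epoch $\ell$ has time set $\mathcal E_\ell$, cost $J_\ell$ and last observed state $s_\ell^{\rm end}$. It is *interrupted* if $I_\ell:=\mathbf 1\{s_\ell^{\rm end}\ne g\}=1$. Nonexistent epochs contribute zero to all sums. A subscript $\ell$ on a model quantity stands for $\theta_\ell$.

Let $\mathcal H_\ell$ be generated by all transitions and samples that precede the draw of $\theta_\ell$, or by the whole run if there is no such draw. Earlier samples carry no information about $\theta_*$ beyond the transitions. Hence, on the event that epoch $\ell$ exists, $\theta_*$ and $\theta_\ell$ are i.i.d. with law $\mu_{t_\ell}$ given $\mathcal H_\ell$.

Our stopping rule extends this property, up to a factor of two, to data collected *during* the epoch. Define the *oracle continuation* as the fictitious run that starts from $h_{t_\ell}$, reads the unread stack entries, and follows $\pi_*$ until the goal. Let $\tilde h_t$, $t\in\tilde{\mathcal E}_\ell$, be the histories at which it acts.

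**Lemma 1.** *For every measurable $f\ge0$, possibly depending on $\mathcal H_\ell$,*
$$\mathbb E\Big[\sum_{t\in\mathcal E_\ell}f(\theta_\ell,h_t)\,\Big|\,\mathcal H_\ell\Big]\le2\,\mathbb E\Big[\sum_{t\in\tilde{\mathcal E}_\ell}f(\theta_*,\tilde h_t)\,\Big|\,\mathcal H_\ell\Big].\tag{3}$$
*In particular, for every $\phi\ge0$, possibly depending on $\mathcal H_\ell$, and every $z\ge0$:*

*(a) $\mathbb E[\phi(\theta_\ell)J_\ell|\mathcal H_\ell]\le2\mathbb E[\phi(\theta_*)V_*(s_{t_\ell})|\mathcal H_\ell]$;*

*(b) $\mathbb E[\,|\mathcal E_\ell|\,|\mathcal H_\ell]\le2\mathbb E[\tau_*|\mathcal H_\ell]$;*

*(c) $\mathbb E[(J_\ell-zB_\ell)_+|\mathcal H_\ell]\le8e^{-z/2}\,\mathbb E[B_*|\mathcal H_\ell]$.*

Write $\mathbb E_\ell=\mathbb E[\,\cdot\,|\mathcal H_\ell,\theta_\ell,\theta_*]$. By (b) and optional stopping, every $U:\mathcal S^+\to\mathbb R$ determined by this conditioning satisfies
$$\mathbb E_\ell\sum_{t\in\mathcal E_\ell}[U(s_t)-\theta_*U(x_t)]=U(s_{t_\ell})-\mathbb E_\ell U(s^{\rm end}_\ell).\tag{4}$$
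Define the *gap* $\Delta_t=c(x_t)+\theta_*V_*(x_t)-V_*(s_t)\ge0$. The choice $U=V_*$ gives
$$\mathbb E_\ell J_\ell=V_*(s_{t_\ell})-\mathbb E_\ell V_*(s_\ell^{\rm end})+\mathbb E_\ell\sum_{t\in\mathcal E_\ell}\Delta_t.\tag{5}$$

**Bounding the Number of Epochs.** With unbounded values, a rare failure of concentration can be expensive, so we work with a random confidence level. Let $n_h(x)$ and $\hat\theta_h$ be the visit counts and empirical kernel of a history $h$. Let $\iota(\theta,h)$ be the least $y\ge1$ such that
$$|(\hat\theta_h-\theta)f(x)|\le\sqrt{\frac{2y\,\mathrm{Var}_\theta(f)(x)}{n_h(x)}}+\frac{y\|f\|_\infty}{n_h(x)}\tag{6}$$
for every visited $x$ and every $f\in\{V_\theta\}\cup\{\mathbf 1_{s'}:s'\in\mathcal S^+\}$. With $\ell(t)$ the epoch containing $t$, define
$$\Gamma=\sup_{t\le T_K}\max\{\log t,\ \iota(\theta_*,h_t),\ \iota(\theta_{\ell(t)},h_t)\},\qquad\delta_t=\frac\Gamma{\max\{1,n_{h_t}(x_t)\}}.$$
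Let $H^2(P,Q)=\sum_{s'}(\sqrt{P(s')}-\sqrt{Q(s')})^2$ and $H_t^2=H^2(\theta_{\ell(t)}(\cdot|x_t),\theta_*(\cdot|x_t))$.

**Lemma 2.** *(a) $\mathbb E[I_\ell|\mathcal H_\ell]\le36\,\mathbb E[\sum_{t\in\mathcal E_\ell}H_t^2|\mathcal H_\ell]$.*

*(b) $T_K<\infty$ almost surely, $\|\Gamma\|_r\le C_rL$ for every finite $r\ge1$, and $\mathbb E\sum_\ell I_\ell\le CS^2AL^2$.*

**Decomposing the Regret.** Let $\beta=\|B_*\|_p$. If $\beta=0$, then $R_K=0$ by Lemmas 1(a) and 2, so assume $\beta>0$. Put
$$M_\ell=\beta+\mathbb E[B_*|\mathcal H_\ell],\qquad\rho=\Big(1+\frac K{S^2A}\Big)^{1/(p+1)},\qquad D=\beta S^2AL^2.$$
From now on, a subscript $k$ refers to the *first epoch of episode $k$*. The event that this is epoch $\ell$ belongs to $\mathcal H_\ell$, so all the conditional statements above apply to it.

Let $\chi_k=\mathbf 1\{B_k\le\rho M_k\}$. Since $\mathbb Ev_k=\mathbb Ev_*$, we have $R_K=R_K^1+R_K^2+R_K^3$, where
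$$R_K^1=\mathbb E\sum_\ell I_\ell J_{\ell+1},\qquad R_K^2=\sum_{k=1}^K\mathbb E[(1-\chi_k)(J_k-v_k)],\qquad R_K^3=\sum_{k=1}^K\mathbb E[\chi_k(J_k-v_k)].$$
The first term is the cost paid after interruptions.

**Lemma 3.** *We have*
$$\mathbb E\sum_\ell(M_\ell+B_*)\Big(I_\ell+S\sum_{t\in\mathcal E_\ell}\delta_t\Big)\le C_pD.$$
*Moreover, $R_K^1\le C_pD$ and $R_K=\mathbb E\sum_{t\le T_K}\Delta_t<\infty$.*

The second term comes from samples of unusually large scale. A direct tail bound gives order $K\beta\rho^{1-p}$, which is too weak for $p\le2$. We gain another factor of $\rho$ by exchanging the roles of the sample and the truth.

**Lemma 4.** *$R_K^2\le\sum_k\mathbb E[(1-\chi_k)J_k]\le C_p\rho D$.*

The third term is the dominant one. Fix a measurable function $\eta_\theta>0$, used only in the analysis. With $n=n_h(x)$ and $\sigma=\sigma_\theta(x)$, define
$$Z_\theta=\min\{|(\hat\theta_h-\theta)V_\theta(x)|,\ \sigma^2/B_\theta\},\qquad u_\theta=n\eta_\theta^2\sigma^2,$$
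$$\xi_\theta=\big(Z_\theta-\eta_\theta\sigma^2u_\theta^{-3/5}\big)_+,\qquad\zeta_\theta=(Z_\theta-\eta_\theta\sigma^2)_++\eta_\theta\sigma^2u_\theta^{-3/4}\mathbf 1\{u_\theta\le1\}.$$
Set $Z_\theta=\xi_\theta=\zeta_\theta=0$ if $n=0$ or $\sigma=0$. For $t\in\mathcal E_k$, let $\xi_t$ be $\xi_{\theta_k}$ and let $\zeta_t$ be $\zeta_{\theta_*}$, both evaluated at $(h_t,x_t)$. We use two choices of $\eta$, each with an associated quantity $F_k$.

- **Choice A.** For constants $\kappa,\gamma>0$, let $\Sigma_\theta=\sqrt{B_\theta v_\theta}+\gamma$, $\eta_\theta=\kappa/\Sigma_\theta$ and $F_k=\kappa(\Sigma_*+\Sigma_k)$.
- **Choice B.** Let $\eta$ be constant and $F_k=\eta\,\mathbb E_k\sum_{t\in\mathcal E_k}\sigma_k^2(x_t)$.

The exponents $3/5$ and $3/4$ make the scales of the sample and the truth enter Choice A linearly. This is why only a first moment appears in the leading term.

**Lemma 5.** *Let $b_k=\rho M_k+B_*$. For either choice, on $\{\chi_k=1\}$,*
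$$\mathbb E_kJ_k-v_k\le\frac12\mathbb E_k\sum_{t\in\mathcal E_k}\Delta_t+CF_k+C\,\mathbb E_k\Big[b_kI_k+\sum_{t\in\mathcal E_k}(\xi_t+\zeta_t+Sb_k\delta_t)\Big].$$

**Lemma 6.** *For every choice of $\eta$ and every $k$,*
$$\mathbb E\sum_{t\in\mathcal E_k}\xi_t\le C\,\mathbb E[\eta_*\mathbb V_*].$$
*Moreover, $\mathbb E\sum_k\sum_{t\in\mathcal E_k}\zeta_t\le14SA\,\mathbb E[1/\eta_*]$.*

Theorem 1 follows by summing Lemma 5 over episodes, absorbing the gaps into $R_K$, and tuning $\eta$ (Appendix A.7).

## 5 Dirichlet Priors

Theorem 1 covers every symmetric Dirichlet prior for which finite regret is possible under positive costs.

**Corollary 1.** *Suppose that $c\ge c_{\min}>0$ and that the rows $\theta_*(\cdot|x)$ are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors on $\mathcal S^+$. For $p>0$, $\mathbb E[B_*^p]<\infty$ if and only if $p<SA\alpha$. Furthermore:*

*(a) If $SA\alpha>1$, Theorem 1 holds for each $p\in(1,SA\alpha)$, and PSRL-LR has $R_K=o(\sqrt K)$.*

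*(b) If $SA\alpha\le1$, every algorithm has $R_K=\infty$ for all $K\ge1$.*

The moment criterion is a controlled counterpart of the criterion of Tournier [2009] for random walks in Dirichlet environments. The RandomMDP experiment of Jafarnia-Jahromi et al. [2021] uses eight states, two actions and $\alpha=0.1$. Thus $SA\alpha=1.6$, or $1.4$ if the goal is counted among the eight. In either case $B_*$ has infinite variance and part (a) applies.

## Conclusions

Exact posterior sampling with likelihood ratio epochs attains the optimal leading-order Bayesian regret in SSP up to a universal constant. The relevant scale is the prior mean of $B_*$, and any moment above the first suffices. We have not shown that the original schedule of PSRL-SSP has the same guarantee. The endpoint $p=1$ and the best possible lower-order term also remain open.

## A Proofs

We use the maximal form of Bernstein's inequality. If the $X_i$ are i.i.d. and centered, with $|X_i|\le B$ and variance $\sigma^2$, then for $z>0$,
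$$\mathbb P\Big(\max_{n\le m}\Big|\sum_{i\le n}X_i\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2m\sigma^2+2Bz/3}\Big).\tag{7}$$

### A.1 Proof of Lemma 1

Condition on $\mathcal H_\ell$. For a finite path $w$ from $s_{t_\ell}$, let $P_\theta(w)$ be the product of its transition probabilities under $\theta$, and let $Q(w)=\int P_\theta(w)\mu_{t_\ell}(d\theta)$. By (2), the statistic after observing $w$ is $\Lambda=P_{\theta_\ell}(w)/Q(w)$.

Fix $\theta_\ell=\theta$. Because $\theta_*$ is independent of $\theta_\ell$, the probability that the epoch produces $w$ and is still running is either $0$ or $Q(w)$. If it is positive, then $w$ follows $\pi_\theta$, avoids $g$, and satisfies $Q(w)\le2P_\theta(w)$. Given $\theta_*=\theta$, the oracle continuation produces such a path with probability $P_\theta(w)$. Multiply by $f$, sum over $w$ and integrate over $\theta$ to obtain (3).

Taking $f=\phi(\theta)c(s,\pi_\theta(s))$, with $s$ the current state, gives (a). Taking $f=1$ gives (b).

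For (c), we use Kac's moment argument. Run $\pi_\theta$ in $\theta$ from a state $s$. Let $G_t$ be the cost from step $t$ onward and let $\tilde J=G_1$. Then
$$\tilde J^j=\sum_t(G_t^j-G_{t+1}^j)\le j\sum_tc(x_t)G_t^{j-1}.$$
The Markov property and induction on $j\ge1$ yield
$$\mathbb E\tilde J^j\le j!\,B_\theta^{j-1}V_\theta(s),\qquad\text{and in particular}\qquad\mathbb V_\theta\le2B_\theta v_\theta.\tag{8}$$
If $B_\theta>0$, it follows that $\mathbb Ee^{\tilde J/(2B_\theta)}\le2$. Since $y_+\le e^y$, we get $\mathbb E(\tilde J-zB_\theta)_+\le4B_\theta e^{-z/2}$, which also holds if $B_\theta=0$. Now apply (3), with $f$ the increase in $(\text{cost since }t_\ell-zB_\theta)_+$ caused by playing $\pi_\theta$ at the current state. ∎

### A.2 Proof of Lemma 2

**(a)** This is a stopped relative of the subadditivity of squared Hellinger distance [Jayram, 2009], and we prove it directly. Let $\psi(z)=(1-z)_+^2$, so that $0\le-z\psi'(z)\le1/2$. For $y,z\ge0$,
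$$\psi(zy)-\psi(z)-z\psi'(z)(y-1)\le9(\sqrt y-1)^2.$$
Indeed, the left side is at most $(1-y)_+^2$ if $z\ge1$. If $z<1$ and $y\le4$, it is at most $(y-1)^2$, because $\psi'$ is 2-Lipschitz. If $z<1$ and $y>4$, it is at most $(y-1)/2$. Each of these is at most the right side on its range.

Given the transitions and samples available at time $t$, the next state has law $\bar\theta_t(\cdot|x_t)$. Apply the inequality with $z=\Lambda$ and $y=\theta_\ell(s_t'|x_t)/\bar\theta_t(s_t'|x_t)$. Let $r$ be the mass that $\theta_\ell(\cdot|x_t)$ puts outside the support of $\bar\theta_t(\cdot|x_t)$. Conditionally,
$$\mathbb E[y-1]=-r,\qquad\mathbb E(\sqrt y-1)^2+r=H^2(\theta_\ell(\cdot|x_t),\bar\theta_t(\cdot|x_t)).$$
So the drift of $\psi(\Lambda)$ is at most nine times this distance. By convexity of $H^2$, it is at most nine times the conditional mean of $H_t^2$. The bounded process $\psi(\Lambda)$ starts the epoch at $0$ and exceeds $1/4$ at an interruption. Summing the drifts proves (a).

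**(b)** Suppose $|\hat q-q|\le\sqrt{2q\delta}+\delta$. Then $|\sqrt{\hat q}-\sqrt q|\le2\sqrt\delta$. The upper bound follows from $\hat q\le(\sqrt q+\sqrt\delta)^2$. The lower bound is trivial for $q\le4\delta$, and otherwise follows from $\sqrt q-\sqrt{\hat q}\le|q-\hat q|/\sqrt q$. Applying this to (6) for both models gives
$$\Big|\sqrt{\theta_{\ell(t)}(s'|x_t)}-\sqrt{\theta_*(s'|x_t)}\Big|\le4\sqrt{\delta_t}\qquad\text{for all }s'\in\mathcal S^+.\tag{9}$$
This also holds at unvisited pairs, where $\delta_t\ge1$. Together with the harmonic sum over the visits to each pair, we get
$$H_t^2\le32S\delta_t,\qquad\sum_t\delta_t\le\Gamma SA(2+\log T_K)\le3SA\Gamma^2.\tag{10}$$

To show termination, let $N\le\infty$ be the number of epochs. Let $T^{(m)}$ be the length of the first $\min\{m,N\}$ epochs, and define $\Gamma_m$ like $\Gamma$ on these epochs only. Then (9) and (10) hold there with $\Gamma_m$ and $T^{(m)}$. Lemma 1(b) gives $\mathbb ET^{(m)}\le2m\bar T$.

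For $y\ge1$, let $\mathcal B_y$ be the event that (6) fails at level $y$ for $\theta_*$ on some stack prefix of length at most $e^{y/2}$. By (7) and a union bound,
$$\mathbb P(\mathcal B_y)\le2SA(S+2)e^{-y/2}\le4S^2Ae^{-y/2}.$$
Outside $\mathcal B_y$, every real or oracle history $h$ of length at most $e^{y/2}$ has $\iota(\theta_*,h)\le y$. Apply (3) to the indicator that $t$ is the first time in $[t_\ell,e^{y/2}]$ with $\iota(\theta,h_t)>y$. It shows that epoch $\ell$ contains such a time for $\theta_\ell$ with probability at most $2\mathbb P(\mathcal B_y)$. Therefore
$$\mathbb P(\Gamma_m>y)\le\mathbb P(T^{(m)}>e^{y/2})+(2m+1)\mathbb P(\mathcal B_y)\le14mS^2A\bar Te^{-y/2}.\tag{11}$$

Hence $\mathbb E\Gamma_m^2\le C(L+\log m)^2$. By (a) and (10), the first $m$ epochs contain at most $CS^2A(L+\log m)^2$ interruptions in expectation. If $N>m\ge2K$, they contain at least $m/2$. Thus
$$\mathbb P(N>m)\le CS^2A(L+\log m)^2/m,$$
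so $N$ and $T_K$ are finite almost surely.

Take $m=\lceil e^{y/4}\rceil$ here and in (11). For $y\ge CL$ with $C$ large enough,
$$\mathbb P(\Gamma>y)\le\mathbb P(N>m)+\mathbb P(\Gamma_m>y)\le e^{-y/8}.$$
This gives the moment bounds. The bound on $\mathbb E\sum_\ell I_\ell$ follows from (a) and (10). ∎

### A.3 Proof of Lemma 3

Let $\bar M_\ell=\max_{j\le\ell}M_j$ and $M=\sup_\ell M_\ell$. Since $(M_\ell)$ is a martingale, Doob's inequality gives $\|M\|_p\le C_p\beta$. Hölder's inequality and Lemma 2(b) then give
$$S^2A\,\mathbb E[(M+B_*)\Gamma^2]\le C_pD.$$
By (10), this bounds the terms containing $\delta_t$. With Lemma 2(a), it also gives
$$\mathbb E\sum_\ell\bar M_\ell I_\ell\le36\,\mathbb E\Big[M\sum_tH_t^2\Big]\le C_pD.$$
Because $I_\ell$ is $\mathcal H_{\ell+1}$-measurable,
$$\mathbb E\sum_\ell B_*I_\ell\le\mathbb E\sum_\ell M_{\ell+1}I_\ell\le\mathbb E\sum_\ell\bar M_\ell I_\ell+\mathbb E\sum_\ell(\bar M_{\ell+1}-\bar M_\ell)\le C_pD.$$
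This proves the first claim.

Lemma 1(a) now yields $R_K^1\le2\mathbb E\sum_\ell B_*I_\ell\le C_pD$ and $\mathbb EJ_k\le2\mathbb Ev_*$. So the total expected cost is finite. Finally, sum (5) over $\ell$ and take expectations. We have
$$\sum_\ell V_*(s_{t_\ell})=Kv_*+\sum_\ell V_*(s_\ell^{\rm end}).$$
The last sum is at most $\sum_\ell B_*I_\ell$, so it is integrable and cancels. This leaves $R_K=\mathbb E\sum_t\Delta_t$. ∎

### A.4 Proof of Lemma 4

If $p=\infty$, then $\chi_k=1$ almost surely. Otherwise let $O_k=\mathbf 1\{B_*>\rho M_k\}$. Equation (5) gives $v_*\le\mathbb E_k[J_k+B_*I_k]$. By Lemma 1(a),
$$\mathbb E[(1-\chi_k)J_k]\le2\mathbb E[O_kv_*]\le2\mathbb E[O_kJ_k]+2\mathbb E[B_*I_k].$$
Lemma 1(c) with $z=2\log K$ gives $\mathbb E[O_kJ_k]\le z\,\mathbb E[O_kB_k]+8\beta/K$. Given $\mathcal H_k$, the variables $O_k$ and $B_k$ are independent. Since $M_k\ge\beta$,
$$\mathbb E[O_kB_k]\le\mathbb E[O_kM_k]\le\rho^{-p}\,\mathbb E[B_*^pM_k^{1-p}]\le\beta\rho^{-p}.$$
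Sum over $k$, and use Lemma 3 and $K\rho^{-p}\le\rho S^2A$. ∎

### A.5 Proof of Lemma 5

All sums run over $t\in\mathcal E_k$. Write
$$b=b_k,\qquad W=V_k-V_*,\qquad w_t=\mathrm{Var}_{\theta_*}(W)(x_t),\qquad e_t=(\theta_*-\theta_k)V_k(x_t).$$
On $\{\chi_k=1\}$, both $V_k$ and $V_*$ take values in $[0,b]$. By (1), $V_k(s_t)-\theta_*V_k(x_t)=c(x_t)-e_t$. So (4) gives
$$\mathbb E_kJ_k-v_k\le\mathbb E_k\sum|e_t|<\infty.$$
Fix $\epsilon\in(0,1]$ and let $r_t=\epsilon w_t/b+Sb\delta_t/\epsilon$. Until the last step, constants do not depend on $\epsilon$.

**Step 1: splitting the error.** Fix $t$ and suppress the arguments $h_t,x_t$. By (9), each of $\theta_k(s')$ and $\theta_*(s')$ is at most twice the other plus $32\delta_t$. A variance is at most the mean squared deviation from any constant. Hence each of $\mathrm{Var}_{\theta_k}(V_k)$ and $\mathrm{Var}_{\theta_*}(V_k)$ is at most twice the other plus $64Sb^2\delta_t$. Since $V_k=V_*+W$,
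$$\sigma_k^2\le4\sigma_*^2+128br_t/\epsilon,\qquad\sigma_*^2\le4\sigma_k^2+128br_t/\epsilon.\tag{12}$$

Suppose that $n=n_{h_t}(x_t)\ge1$. Following Goo and Hong [2026], write
$$e_t=(\hat\theta-\theta_k)V_k+(\theta_*-\hat\theta)V_*+(\theta_*-\hat\theta)W.$$
In the last term, center $W$ at $\theta_*W$, apply (6) to each coordinate and use Cauchy–Schwarz. Its absolute value is at most $2\sqrt{S\delta_tw_t}+4Sb\delta_t\le5r_t$.

For $\theta\in\{\theta_k,\theta_*\}$, let $z=|(\hat\theta-\theta)V_\theta|$. If $z>Z_\theta$, then $\sigma_\theta^2\le B_\theta z$. In that case (6) gives $z\le\sqrt{2bz\delta_t}+b\delta_t$, so $z\le4b\delta_t$. Consequently,
$$|e_t|\le Z_k+Z_*+Cr_t.\tag{13}$$
Inequality (6) also gives, for both models,
$$Z_\theta\le\epsilon\sigma_\theta^2/b+2b\delta_t/\epsilon.\tag{14}$$

**Step 2: a pointwise bound.** Let $\lambda=\min\{\epsilon/b,\ \eta_*+\eta_*^2/\eta_k\}$. We claim that
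$$|e_t|\le\xi_t+C(\zeta_t+\lambda\sigma_*^2+r_t).\tag{15}$$
If $n=0$, then $|e_t|\le b\le r_t$. If $n\ge1$ and $\lambda=\epsilon/b$, the claim follows from (12)–(14).

It remains to treat $n\ge1$ and $\lambda=\eta_*(1+\eta_*/\eta_k)$. Here $Z_*\le\zeta_t+\lambda\sigma_*^2$. If $\sigma_k^2\ge8\sigma_*^2$, then (12) gives $\sigma_k^2\le256br_t/\epsilon$, and (14) gives $Z_k\le Cr_t$. Otherwise $\sigma_*>0$, and the weighted AM–GM inequality gives
$$\begin{aligned}Z_k-\xi_t&\le\eta_k^{-1/5}\sigma_k^{4/5}n^{-3/5}\le3\eta_*\sigma_*^2\,(\eta_*/\eta_k)^{1/5}\big(u_*^{-3/4}\big)^{4/5}\\&\le3\eta_*\sigma_*^2\big(\eta_*/\eta_k+1+u_*^{-3/4}\mathbf 1\{u_*\le1\}\big)\le3(\lambda\sigma_*^2+\zeta_t).\end{aligned}$$
In both cases (13) yields (15).

**Step 3: summing the variances.** If $U(g)=0$, then (4) applied to $U^2$ gives
$$\mathbb E_k\sum\mathrm{Var}_{\theta_*}(U)(x_t)\le\|U\|_\infty^2\mathbb E_kI_k+\mathbb E_k\sum\big[U(s_t)^2-(\theta_*U(x_t))^2\big].\tag{16}$$
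For $U=W$ we have $W(s_t)-\theta_*W(x_t)=\Delta_t-e_t$ and $|W|\le b$. Hence
$$\mathbb E_k\sum r_t\le\epsilon\,\mathbb E_k\Big[bI_k+2\sum(\Delta_t+|e_t|)\Big]+\frac{Sb}\epsilon\,\mathbb E_k\sum\delta_t.$$

For Choice A, take $U=V_*$ in (16). Each bracket is at most $2B_*c(x_t)$, and (5) gives $\mathbb E_kJ_k\le v_*+\mathbb E_k\sum\Delta_t$. Also $\lambda B_*\le\epsilon$ and
$$\lambda B_*v_*\le(\kappa/\Sigma_*+\kappa\Sigma_k/\Sigma_*^2)\,\Sigma_*^2=F_k.$$
Thus
$$\lambda\,\mathbb E_k\sum\sigma_*^2(x_t)\le2F_k+\epsilon\,\mathbb E_k\Big[bI_k+2\sum\Delta_t\Big].$$
For Choice B, $\lambda\le\min\{2\eta,\epsilon/b\}$, so (12) gives
$$\lambda\,\mathbb E_k\sum\sigma_*^2(x_t)\le8F_k+128\,\mathbb E_k\sum r_t.$$

For either choice, summing (15) now yields
$$\mathbb E_k\sum|e_t|\le C\epsilon\,\mathbb E_k\Big[bI_k+\sum(\Delta_t+|e_t|)\Big]+CF_k+C\,\mathbb E_k\sum\Big(\xi_t+\zeta_t+\frac{Sb\delta_t}\epsilon\Big).$$
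Choose a universal $\epsilon$ with $C\epsilon\le1/3$ and move the term in $|e_t|$ to the left. ∎

### A.6 Proof of Lemma 6

Condition on $\theta_*$ and fix $x$ with $\sigma=\sigma_*(x)>0$. Write $\eta=\eta_*$. Let $Z_n,\xi^{(n)},\zeta^{(n)}$ be the values of $Z_{\theta_*},\xi_{\theta_*},\zeta_{\theta_*}$ computed from the first $n$ entries of stack $x$. For all $m\ge1$ and $z>0$,
$$\mathbb P\Big(\max_{m\le n\le2m}Z_n>z\Big)\le2e^{-mz^2/(5\sigma^2)}.\tag{17}$$
For $z<\sigma^2/B_*$, this is (7) with $2m$ terms and threshold $mz$. For other $z$ the event is empty, because $Z_n$ is clipped.

**The sum of $\zeta_t$.** By (17) and $\sum_{n\ge1}e^{-ny}\le1/y$,
$$\sum_{n\ge1}\mathbb E(Z_n-\eta\sigma^2)_+\le\int_{\eta\sigma^2}^\infty\frac{10\sigma^2}{z^2}\,dz=\frac{10}\eta.$$
The second part of $\zeta^{(n)}$ sums over $n$ to at most $\eta^{-1}\int_0^1u^{-3/4}du=4/\eta$. Each combination $(x,n)$ occurs at most once in the real run. Summing over $x$ and averaging over $\theta_*$ proves the second claim.

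**The sum of $\xi_t$.** Let $\Xi_x=\sup_n\xi^{(n)}$, with $\Xi_x=0$ if $\sigma_*(x)=0$. Apply (17) to the blocks $m=2^j$, and put $u_j=2^j\eta^2\sigma^2$. For $y>0$,
$$\begin{aligned}\mathbb P(\Xi_x>y\eta\sigma^2)&\le\sum_{j\ge0}2\exp\Big(-\tfrac15u_j\big(y+(2u_j)^{-3/5}\big)^2\Big)\\&\le C\sum_{j\ge0}\min\{u_j^{-15}y^{-30},\,u_j^3\}\le Cy^{-5}.\end{aligned}$$
Here we used $e^{-z/5}\le Cz^{-15}$ and split the geometric sums at $u_j=y^{-5/3}$. It follows that
$$\mathbb E[\Xi_x^4|\theta_*]^{1/4}\le C\eta_*\sigma_*^2(x).\tag{18}$$

Let $\tilde N_x$ count the visits to $x$ in the oracle continuation of the first epoch of episode $k$. By (3),
$$\mathbb E\sum_{t\in\mathcal E_k}\xi_t\le2\,\mathbb E\sum_x\tilde N_x\Xi_x.$$
The two factors on the right are dependent. To separate them, condition on $\mathcal G=\sigma(\mathcal H_k,\theta_*)$. Before its first visit to $x$, the continuation reads only other stacks. So the event $\{\tilde N_x\ge1\}$, of probability $r$ say, is conditionally independent of $\Xi_x$. On this event $\tilde N_x$ is geometric with some mean $m$, where $rm=d_*(x)$. By Cauchy–Schwarz,
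$$\mathbb E[\tilde N_x\Xi_x|\mathcal G]\le(2rm^2)^{1/2}\big(r\,\mathbb E[\Xi_x^2|\mathcal G]\big)^{1/2}=\sqrt2\,d_*(x)\,\mathbb E[\Xi_x^2|\mathcal G]^{1/2}.$$
Jensen's inequality and (18) give
$$\mathbb E\Big[\sum_x\tilde N_x\Xi_x\,\Big|\,\theta_*\Big]\le C\eta_*\sum_xd_*(x)\sigma_*^2(x)=C\eta_*\mathbb V_*.\tag{19}$$
Averaging over $\theta_*$ proves the first claim. ∎

### A.7 Proof of Theorem 1

Multiply the inequality of Lemma 5 by $\chi_k$, take expectations and sum over $k$. By Lemma 3, the gaps contribute at most $R_K/2$, and the terms containing $b_k$ contribute at most $C_p\rho D$. Add the bounds on $R_K^1$ and $R_K^2$ and apply Lemma 6. Since $R_K<\infty$, we may rearrange to get
$$R_K\le C\Big(\sum_k\mathbb EF_k+K\,\mathbb E[\eta_*\mathbb V_*]+SA\,\mathbb E[1/\eta_*]\Big)+C_p\rho D.$$

Under Choice A, $\mathbb EF_k=2\kappa\,\mathbb E\Sigma_*$, and $\eta_*\mathbb V_*\le2\kappa\Sigma_*$ by (8). The bracket is at most $(4K\kappa+SA/\kappa)\,\mathbb E\Sigma_*$. Taking $\kappa=\sqrt{SA/K}$ and $\gamma\downarrow0$ gives $5\sqrt{SAK}\,\mathbb E\sqrt{B_*v_*}$.

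Under Choice B, (3) gives $\mathbb EF_k\le2\eta\,\mathbb E\mathbb V_*$. The bracket is at most $3K\eta\,\mathbb E\mathbb V_*+SA/\eta$, whose infimum over $\eta>0$ is $2\sqrt{3SAK\,\mathbb E\mathbb V_*}$.

The smaller of the two bounds proves the theorem. ∎

### A.8 Proof of Theorem 2

Let $\omega(\theta,\theta')=1$ if $\pi_\theta$, run in $\theta'$ from $s_{\rm init}$, has positive probability of playing a pair with positive gap in $\theta'$. Otherwise let it be $0$. Put $\omega_k=\max\{\omega(\theta_k,\theta_*),\omega(\theta_*,\theta_k)\}$.

If $\omega(\theta_k,\theta_*)=1$, some simple path of positive probability follows $\pi_k$ to such a pair. Along that path, the epoch is either interrupted or pays the gap. There are finitely many simple paths, so
$$\mathbb E_k\Big[I_k+\sum_{t\in\mathcal E_k}\Delta_t\Big]\ge\varphi(\theta_*)\,\omega(\theta_k,\theta_*)$$
for a strictly positive function $\varphi$. By Theorem 1 and Lemma 2, the expectations of the left side sum to $o(K)$. Since $(\theta_k,\theta_*)$ is exchangeable, for every $y>0$ we have $K^{-1}\sum_k\mathbb E\omega_k\le2\mathbb P(\varphi(\theta_*)<y)+o(1)$. Hence
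$$K^{-1}\sum_k\mathbb E\omega_k\to0.\tag{20}$$

If $\omega_k=0$, then (5) gives $\mathbb E_kJ_k\le v_*$. Exchangeability gives $\mathbb E[\omega_kv_*]=\mathbb E[\omega_kv_k]$. With Lemmas 3 and 4, these facts imply
$$R_K\le\sum_k\mathbb E[\omega_k\chi_k(J_k-v_k)]+C_p\rho D.$$
Use Choice A with $\gamma=1$ and $\kappa=\kappa_0/\sqrt K$, and repeat A.7 with the weights $\omega_k\chi_k$. Since $\rho D=o(\sqrt K)$,
$$\frac{R_K}{\sqrt K}\le\frac{C\kappa_0}K\sum_k\mathbb E[\omega_k(\Sigma_*+\Sigma_k+X_k)]+\frac{CSA\,\mathbb E\Sigma_*}{\kappa_0}+o(1),\tag{21}$$
where $X_k=\kappa^{-1}\sum_{t\in\mathcal E_k}\xi_t$.

We check that the $X_k$ are uniformly integrable over $k$ and $\kappa$. Let $\tilde X=\kappa^{-1}\sum_x\tilde N_x\Xi_x$. By (19) and (8), $\mathbb E[\tilde X|\theta_*]\le C\Sigma_*$. By (18) and the geometric tails of $\tilde N_x$, we have $\mathbb E[\tilde X^2|\theta_*]\le G(\theta_*)$ for a finite function $G$ that does not depend on $k$ or $\kappa$. Applying (3) to increments, as in Lemma 1(c), gives
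$$\mathbb E(X_k-z)_+\le2\,\mathbb E(\tilde X-z)_+\le2\,\mathbb E\min\{C\Sigma_*,\,G(\theta_*)/z\}.$$
The right side tends to $0$ as $z\to\infty$ by dominated convergence.

The variables $\Sigma_k$ and $\Sigma_*$ share one integrable law. So uniform integrability and (20) show that the first term of (21) tends to $0$. Let $K\to\infty$ and then $\kappa_0\to\infty$. ∎

### A.9 Proof of Theorem 3

We mix the construction of Rosenberg et al. [2020] over scales. Let $m=K/(S-1)\ge32A$ and $\varepsilon=\frac18\sqrt{A/m}$, and draw $b\sim\nu$.

At $s_{\rm init}$, every action costs $0$ and leads to a uniformly random other state of $\mathcal S$. At the other states every action costs $1$, and one *good* action per state is chosen uniformly and independently. The good action reaches $g$ with probability $1/b$, and the others do so with probability $(1-\varepsilon)/b$. Otherwise the state is unchanged. All policies are proper, $B_*=b$ and $\tau_*=b+1$. At these states every action other than the good one has gap $\varepsilon$, and the regret is the expected sum of gaps.

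Fix $b$, a state $s\ne s_{\rm init}$, and the good actions elsewhere. Let $\mathbb P_a$ be the law of the run when $a$ is good at $s$, and $\mathbb P_0$ its law when no action is good at $s$. Under $\mathbb P_0$, the number $N$ of steps at $s$ has mean $mb'$ and variance at most $2mb'^2$, where $b'=b/(1-\varepsilon)$. With $n=\lceil mb/2\rceil\le mb$, Chebyshev's inequality gives $\mathbb P_0(N\ge n)\ge1-8/m\ge7/8$.

Let $N_a$ count the uses of $a$ in the first $\min\{N,n\}$ steps at $s$, and let $E_a=\{N\ge n,\ N_a\le n/2\}$. When $N\ge n$, at least $A-1$ of these events hold. So $A^{-1}\sum_a\mathbb P_0(E_a)\ge7/16$.

For the run stopped after the $n$-th step at $s$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2\varepsilon^2\mathbb E_0[N_a]/b$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb P_a(E_a)\ge\frac7{16}-\varepsilon\sqrt{\frac n{Ab}}\ge\frac14.$$
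Thus each of the $S-1$ states contributes at least $\varepsilon n/8\ge\varepsilon mb/16$. The total is at least $b\sqrt{(S-1)AK}/128\ge b\sqrt{SAK}/200$. Average over $b$. ∎

### A.10 Proof of Corollary 1

All entries of $\theta_*$ are positive almost surely, so Assumption 1 holds.

Let $P(s,s')=A^{-1}\sum_a\theta_*(s'|s,a)$ be the kernel of the uniformly random policy. From $s$, this policy reaches $g$ before returning to $s$ with probability at least
$$q_s=P(s,g)+\sum_{s'\in\mathcal S\setminus\{s\}}P(s,s')P(s',g).$$
Hence $B_*\le\sum_s1/q_s$. Apply AM–GM to the $S$ summands and then to each average over actions. This bounds $q_s$ from below by a product of distinct entries of $\theta_*$, each raised to the power $1/(SA)$. The Dirichlet integral of a monomial is finite when all exponents exceed $-\alpha$. So $\mathbb E[B_*^p]<\infty$ for $p<SA\alpha$. Since $\bar T\le\mathbb E[B_*]/c_{\min}$, part (a) follows from Theorems 1 and 2.

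Conversely, fix $s\ne s_{\rm init}$. Then
$$B_*\ge V_*(s)\ge Y:=\frac{c_{\min}}{\max_a(1-\theta_*(s|s,a))}.$$
The $A$ variables in the maximum are independent Beta$(S\alpha,\alpha)$. Thus $\mathbb P(Y>y)$ is of order $y^{-SA\alpha}$ for large $y$, and $\mathbb E[Y^p]=\infty$ for $p\ge SA\alpha$.

For (b), condition on the algorithm's first action $a_1$, which is independent of $\theta_*$. Let $E$ be the event that $\theta_*(s|s_{\rm init},a_1)\ge3/4$ and that every state other than $s$ has an action different from $a_1$ reaching $g$ with probability at least $3/4$. This event has positive probability and is independent of $Y$.

On $E$, we have $V_*(s')\le1+B_*/4$ for all $s'\ne s$. If also $Y>2$, then $B_*=V_*(s)$, and so
$$\Delta_1\ge\tfrac34B_*-1-\tfrac14B_*\ge Y/2-1.$$
Therefore $\mathbb E\Delta_1=\infty$ when $SA\alpha\le1$.

Given $\theta_*$, positivity of the costs implies that the algorithm has either infinite expected cost or finite expected running time. In the latter case, optional stopping shows that its regret equals the expected sum of gaps. In both cases the conditional regret is at least $\mathbb E[\Delta_1|\theta_*]$. Hence $R_K=\infty$. ∎
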